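# CONSISTENCY OF SIEVE ESTIMATORS OF INTERVAL-CENSORED MIXED PROPORTIONAL HAZARD MODELS: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract**

I give a short proof of the consistency theorem of Bierens (2008) for the penalized sieve maximum likelihood estimator of the interval-censored mixed proportional hazard model. The proof uses neither a uniform law of large numbers nor continuity of the expected log-likelihood. Its key step is to add a random constant to the square root of the sieve density. Convergence is almost sure under Bierens' support, rank, compactness and normalization conditions, with an atomless covariate index if there are several covariates. His condition that the expected log-likelihood be finite everywhere, which I show cannot be met on his parameter space, is replaced by two of its consequences. These hold automatically for the quantile penalty under his coefficient bounds, and for the moment penalty if the $k$-th Legendre coefficient is bounded by $c/k$.

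## 1 INTRODUCTION

Write a density on $[0,1]$ as $g^2$ and truncate the Legendre series of $g$. The resulting semi-nonparametric (SNP) distribution functions, of the kind introduced by Gallant and Nychka (1987), converge uniformly. For likelihood purposes this is not enough, because the truncated series may be close to zero where $g$ is not. In a convex family one would mix in a little of the uniform distribution, but squares of polynomials do not form a convex family. One can, however, add a random constant $t\ge0$ to the truncated series, and for each $\varepsilon>0$ there is a distribution of $t$ such that

$$E_t\ln|x-t|=\ln(x+\varepsilon)\quad\text{for all }x\ge0. \tag{1}$$

On average, therefore, the shift acts as a positive lower bound.

I will use (1) to prove the main result, Theorem 12, of Bierens (2008), henceforth B08. That theorem asserts the consistency of the penalized SNP sieve estimator of the interval-censored mixed proportional hazard (ICMPH) model. The proof in B08 passes through three compactness lemmas, a uniform law of large numbers with a drifting truncation level, and two general theorems on M-estimators. Here these are replaced by one paragraph on compactness, one application of (1), and one chain of inequalities.

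Uniform laws have been avoidable since Wald (1949) and Kiefer and Wolfowitz (1956), whose conditions Meyer (1995) verified for interval-censored hazard models. The pathwise version of Wald's argument used below is not new either. See Jewell (1982) and, in general form, Feinberg, Kasyanov and Royset (2022, Theorem 3.3). For a sieve estimator one must also show that the sieve approaches the true value of the expected log-likelihood. Geman and Hwang (1982), Chen (2007) and Bierens (2014) assume this, or a continuity condition that implies it. Royset and Wets (2018) and Feinberg et al. (2022, Section 4.1) avoid the issue by modifying the estimator. Lemma 3 below proves it directly. The identity (1) is a form of Jensen's formula from complex analysis, but I have not seen it applied to SNP sieves. The identification argument is a condensed version of the one in B08.

My hypotheses differ from those of B08 in two respects. First, Assumption 5 of B08 is weakened to two of its consequences. This matters, because the original assumption cannot be satisfied (Theorem 3), a fact that my consistency proof does not use. Second, with several covariates I require the covariate index to have no atoms. The identification section of B08 is, by its title, about continuously distributed covariates, but its numbered assumptions omit this condition. Identification can fail without it.

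Sections 2 and 3 set up the sieve and the model. Sections 4, 5 and 6 deal with identification, approximation and consistency. Section 7 examines the assumptions, and Section 8 concludes. The Appendix contains the proof of one lemma, needed only for the moment penalty, and the proofs for Section 7.

## 2 SNP DISTRIBUTION FUNCTIONS ON THE UNIT INTERVAL

Let $\rho_0=1,\rho_1,\rho_2,\dots$ be the orthonormal Legendre polynomials on $[0,1]$, and let $\|\cdot\|$ be the $L^2(0,1)$ norm. Fix positive numbers $\xi_k$ with $\sum_{k\ge1}\xi_k^2<\infty$. The choice in B08 is

$$\xi_k=\frac{c}{1+\sqrt k\,\ln k},\quad c>0. \tag{2}$$

For $\delta\in\Delta=\times_{k\ge1}[-\xi_k,\xi_k]$, put

$$f_\delta=1+\sum_{k\ge1}\delta_k\rho_k,\qquad H_\delta(u)=\|f_\delta\|^{-2}\int_0^u f_\delta(v)^2dv .$$

Let $\mathcal H=\{H_\delta:\delta\in\Delta\}$, with the sup metric, and let $\mathcal H_n$ be the subset obtained by setting $\delta_k=0$ for $k>n$.

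Since $\sum\xi_k^2<\infty$, coordinatewise convergence in $\Delta$ is the same as $\ell^2$ convergence, and hence as $L^2$ convergence of $f_\delta$. By the diagonal argument $\Delta$ is compact. The map $\delta\mapsto H_\delta$ is continuous, because $\|f_\delta\|\ge1$ and $\int|f^2-g^2|\le\|f-g\|\,\|f+g\|$. Therefore $\mathcal H$ and all the $\mathcal H_n$ are compact.

For an interval $I$, I write $|I|$ for its length and $H(I)$ for its mass under $H$.

## 3 THE INTERVAL-CENSORED MIXED PROPORTIONAL HAZARD MODEL

### 3.1 The Model

Let $0=b_0<b_1<\dots<b_M<b_{M+1}=\infty$. The data are i.i.d. copies $Y_1,\dots,Y_N$ of $Y=(J,X)$, where $X\in\mathbb R^d$ is a vector of covariates and $J=i$ if the duration falls in $(b_{i-1},b_i]$.

Let $\Lambda_i(\alpha)$ be the integrated baseline hazard at $b_i$. As in each of the specifications in B08, the map $\alpha\mapsto(\Lambda_1(\alpha),\dots,\Lambda_M(\alpha))$ is continuous and one-to-one, with $0<\Lambda_1(\alpha)<\dots<\Lambda_M(\alpha)$. Put

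$$\mu_0=1,\qquad \mu_i=\exp\left(-e^{\beta'x}\Lambda_i(\alpha)\right)\ \ (1\le i\le M),\qquad \mu_{M+1}=0,$$

and associate with $y=(i,x)$ the interval $I(y;\alpha,\beta)=[\mu_i,\mu_{i-1}]$. The ICMPH model states that

$$P[J=i\mid X]=H_0\big(I((i,X);\alpha_0,\beta_0)\big),\qquad H_0(u)=E[u^V],$$

where $V\in(0,\infty)$ is the unobserved heterogeneity. In particular $H_0$ is strictly increasing, so all these probabilities are positive. I abbreviate $Z=\beta_0'X$ and $I_0=I(Y;\alpha_0,\beta_0)$.

### 3.2 The Penalized Log-Likelihood

Location and scale are normalized by a penalty

$$\Pi(H)=\sum_{p=1}^2\left(\int_0^1\phi_p\,dH-\int_0^1\phi_p\,du\right)^{2\ell},$$

where $\ell\ge1$ is an integer. The *quantile penalty* has $\phi_p=\mathbf 1_{[0,u_p]}$ for two distinct points $u_1,u_2\in(0,1)$. The *moment penalty* has $\phi_p(u)=(\ln\ln(1/u))^p$, and is infinite if $\int\phi_2\,dH=\infty$.

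With $\theta=(\alpha,\beta,H)$, the penalized log-likelihood is $\sum_{j=1}^N\Psi(Y_j,\theta)$, where

$$\Psi(y,\theta)=\ln H\big(I(y;\alpha,\beta)\big)-\Pi(H)\in[-\infty,0].$$

Write $\overline\Psi(\theta)=E[\Psi(Y,\theta)]$ and $\theta_0=(\alpha_0,\beta_0,H_0)$. The assumptions are numbered as in B08.

**Assumption 1.** If $d\ge2$, then $Z$ has no atoms, and $\Sigma_0=E[(X-E[X|Z])(X-E[X|Z])']$ has rank $d-1$.

**Assumption 2.** $Z$ has support $\mathbb R$.

**Assumption 3.** The parameter spaces $A\ni\alpha_0$ and $B\ni\beta_0$ are compact.

**Assumption 4.** $H_0\in\mathcal H$, and $H_0$ satisfies the normalization $\Pi(H_0)=0$.

**Assumption 5.** (a) $E\ln|I_0|>-\infty$. (b) $\Pi$ is finite on $\mathcal H$.

Assumption 5 of B08 requires $\overline\Psi>-\infty$ on all of $\Theta=A\times B\times\mathcal H$. This implies (b). It also implies (a), which is the same requirement at the single point $(\alpha_0,\beta_0,H)$ with $H(u)=u$.

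**LEMMA 1.** *Under Assumption 5(b), $\Pi$ is continuous on $\mathcal H$.*

*Proof:* This is obvious for the quantile penalty. For the moment penalty, see the Appendix.

It follows that $\Psi$ is jointly continuous in $(y,\theta)$ as a map into $[-\infty,0]$.

## 4 IDENTIFICATION

**LEMMA 2.** *Under Assumptions 1–4, $\overline\Psi(\theta_0)$ is finite, and $\theta_0$ is the only $\theta\in\Theta$ with $\overline\Psi(\theta)\ge\overline\Psi(\theta_0)$.*

*Proof:* Let $p_i$ and $p_i^0$ be the conditional probabilities of $J=i$ given $X$, under $\theta$ and $\theta_0$ respectively. Then $\overline\Psi(\theta_0)=E\sum_ip_i^0\ln p_i^0\ge-\ln(M+1)$. Moreover,

$$\sum_ip_i^0\ln(p_i/p_i^0)\le\sum_i(p_i-p_i^0)=0,$$

with equality only if $p_i=p_i^0$ for all $i$. Hence $\overline\Psi(\theta)\ge\overline\Psi(\theta_0)$ forces $\Pi(H)=0$ and

$$F(\beta'X+a_i)=F_0(Z+a_{0,i})\quad\text{a.s.},\quad i=1,\dots,M. \tag{3}$$

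Here $a_i=\ln\Lambda_i(\alpha)$, and $F(z)=1-H(\exp(-e^z))$ is the distribution function of $\ln\ln(1/U)$ when $U\sim H$. The subscript 0 refers to $\theta_0$.

I claim that $\beta=\sigma\beta_0$ for some $\sigma$. For $d=1$ this is clear, since $\beta_0\ne0$. Let $d\ge2$. Only countably many values are taken more than once by $F$, and the atomless variable $F_0(Z+a_{0,1})$ avoids them a.s. Thus by (3), $\beta'X$ is a.s. a function of $Z$, so that $\beta'\Sigma_0\beta=0$. The null space of $\Sigma_0$ is spanned by $\beta_0$, which proves the claim.

By continuity and Assumption 2, (3) now gives

$$F(\sigma z+\tau_i)=F_0(z)\quad\text{for all }z\in\mathbb R,\quad\text{where }\tau_i=a_i-\sigma a_{0,i}.$$

Since $F_0$ is strictly increasing, $\sigma>0$, and $F$ is a location-scale transform of $F_0$. Because $\Pi(H)=\Pi(H_0)=0$, the two distributions share either two distinct quantiles or their mean and variance. In both cases $\sigma=1$ and every $\tau_i=0$. Hence $\theta=\theta_0$. Q.E.D.

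## 5 APPROXIMATION BY THE SIEVE

### 5.1 The Random Shift

Let $\varphi$ be uniform on $(0,\pi)$, put $t=\varepsilon\tan^2\varphi$ with $0<\varepsilon\le1$, and let $E_t$ denote expectation over $\varphi$. Any $x\ge0$ can be written as $x=\varepsilon\tan^2\psi$, and then

$$x-t=(x+\varepsilon)\,\frac{\sin(\psi-\varphi)\sin(\psi+\varphi)}{\cos^2\varphi}.$$

The variables $\ln|\sin(\psi-\varphi)|$, $\ln|\sin(\psi+\varphi)|$ and $\ln|\cos\varphi|$ have the same finite mean, by periodicity. This proves (1).

### 5.2 The Expected Log-Likelihood

**LEMMA 3.** *Under Assumptions 4 and 5,*

$$S:=\sup\left\{\overline\Psi(\alpha_0,\beta_0,H):H\in\cup_n\mathcal H_n\right\}\ge\overline\Psi(\theta_0).$$

*Proof:* Let $H_0=H_\delta$ and $g=f_\delta/\|f_\delta\|$. Let $g_n$ be the Legendre series of $g$ truncated at degree $n$, so that $\|g_n\|\le1$. For $t\ge0$ let $H_{n,t}$ have density $(g_n+t)^2/\|g_n+t\|^2$. Its coefficients are $\delta_k/(1+t\|f_\delta\|)$, $k\le n$. Hence $H_{n,t}\in\mathcal H_n$, and $H_{n,t}\to H_0$ as $(n,t)\to(\infty,0)$.

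Let $r_n$ and $r$ be the root mean squares of $g_n$ and $g$ over the random interval $I_0$. Then $r_n\to r$ and $H_0(I_0)=|I_0|r^2$. The triangle inequality, applied on $I_0$ and on $[0,1]$, gives

$$H_{n,t}(I_0)\ge|I_0|\,\frac{(r_n-t)^2}{(1+t)^2}.$$

Take logarithms and average over $t=\varepsilon\tan^2\varphi$ and over $Y$. The order of integration is immaterial because $\Psi\le0$. By (1),

$$S\ge E_t\,\overline\Psi(\alpha_0,\beta_0,H_{n,t})\ge E\ln\left(|I_0|(r_n+\varepsilon)^2\right)-E_t\left[2\ln(1+t)+\Pi(H_{n,t})\right]. \tag{4}$$

The first integrand on the right is at least $\ln|I_0|+2\ln\varepsilon$, which is integrable by Assumption 5(a). By Fatou's lemma, for each $\varepsilon$,

$$\liminf_{n\to\infty}E\ln\left(|I_0|(r_n+\varepsilon)^2\right)\ge E\ln\left(|I_0|r^2\right)=\overline\Psi(\theta_0).$$

The last term in (4) tends to zero as $(n,\varepsilon)\to(\infty,0)$, by dominated convergence. Indeed, $1+t\le\cos^{-2}\varphi$, and $\Pi$ is continuous on the compact space $\mathcal H$ with $\Pi(H_0)=0$. Letting first $n\to\infty$ and then $\varepsilon\to0$ in (4) completes the proof. Q.E.D.

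## 6 CONSISTENCY

Let $\widetilde\theta_N=(\widetilde\alpha,\widetilde\beta,\widetilde H)$ be any maximizer of $\sum_{j=1}^N\Psi(Y_j,\theta)$ over $A\times B\times\mathcal H_{n_N}$. Maximizers exist by compactness and continuity.

Besides the strong law of large numbers, I need two textbook facts on separable metric spaces. The empirical distribution of an i.i.d. sample converges weakly to the population distribution, almost surely (Varadarajan, 1958). If two sequences of distributions converge weakly, then so do their products (Billingsley, 1999, Theorem 2.8).

**THEOREM 1.** *Let Assumptions 1–5 hold, with either penalty. Let the orders $n_N$, which may depend on the data, tend to infinity almost surely. Then with probability one,*

$$\widetilde\alpha\to\alpha_0,\qquad\widetilde\beta\to\beta_0,\qquad\sup_{0\le u\le1}|\widetilde H(u)-H_0(u)|\to0 .$$

*Proof:* By Lemma 3 there are points $\theta_m\in A\times B\times\cup_n\mathcal H_n$ with $\overline\Psi(\theta_m)>\overline\Psi(\theta_0)-1/m$. With probability one, $n_N\to\infty$, the empirical distribution of the $Y_j$ converges weakly, and the strong law holds for every $\Psi(\cdot,\theta_m)$. Fix such an outcome.

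Suppose that $\widetilde\theta_N\to\theta_*$ along a subsequence. Along it, the empirical distribution of the pairs $(Y_j,\widetilde\theta_N)$, $j\le N$, converges weakly to the distribution of $(Y,\theta_*)$. For $K>0$ the function $\max(\Psi,-K)$ is bounded and continuous, and each $\theta_m$ eventually belongs to the sieve. Therefore, along the subsequence,

$$\overline\Psi(\theta_m)=\lim\frac1N\sum_{j=1}^N\Psi(Y_j,\theta_m)\le\lim\frac1N\sum_{j=1}^N\max\left(\Psi(Y_j,\widetilde\theta_N),-K\right)=E\max\left(\Psi(Y,\theta_*),-K\right).$$

Let $K\to\infty$, using monotone convergence, and then let $m\to\infty$. This gives $\overline\Psi(\theta_*)\ge\overline\Psi(\theta_0)$, so $\theta_*=\theta_0$ by Lemma 2. Since $\Theta$ is compact, $\widetilde\theta_N\to\theta_0$. Q.E.D.

This completes the consistency proof. Nothing in the next section is needed for it.

## 7 THE ROLE OF THE ASSUMPTIONS

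### 7.1 Finiteness of the Expected Log-Likelihood

Assumption 5 can be guaranteed by the choice of the bounds $\xi_k$, without moment conditions on the covariates.

**THEOREM 2.** *Let Assumption 4 hold.*

*(a) With the bounds (2) and the quantile penalty, Assumption 5 holds. Thus in this case Assumptions 1–4 suffice in Theorem 1.*

*(b) If $\xi_k\le c/k$ for all $k$, Assumption 5 holds for both penalties.*

*Proof:* Appendix.

The stronger condition imposed in B08 behaves quite differently.

**THEOREM 3.** *Let the bounds be (2), with any $c>0$.*

*(a) Under Assumption 2 there is an $H\in\mathcal H$ with $\overline\Psi(\alpha_0,\beta_0,H)=-\infty$.*

*(b) The moment penalty is infinite at some $H\in\mathcal H$.*

*Proof:* Appendix.

The relation to Theorem 12 of B08 is therefore as follows. For one covariate or an atomless index, that theorem is a special case of Theorem 1. Read literally, it also holds when the index has atoms, but only because its hypotheses are incompatible, by Theorem 3(a).

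Theorem 2(a) gives a non-vacuous version for B08's own sieve with the quantile penalty. With the moment penalty and the bounds (2), even my Assumption 5(b) fails, and I do not claim consistency in that case. Theorem 2(b) shows that tighter bounds restore it.

### 7.2 Atoms

The proof of Lemma 2 in B08 inverts $H$, but members of $\mathcal H$ can be constant on intervals. The absence of atoms is what makes the inversion legitimate. Example 1 in the Appendix shows that identification can fail when this condition alone is dropped.

### 7.3 General M-Estimators

Theorems 10 and 11 of B08 concern a continuous criterion $g(y,\theta)$ on a compact parameter space, integrable for each $\theta$ and with an integrable upper envelope. Theorem 10 asserts that the M-estimator $\widehat\theta$ converges to the unique maximizer $\theta_0$ of $\overline g(\theta)=E[g(Y,\theta)]$. This follows from the proof in Section 6, with $\theta_m=\theta_0$, after subtracting the continuous integrable function $\max(\sup_\theta g(y,\theta),0)$ from $g$.

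The further assertion $\overline g(\widehat\theta)\to\overline g(\theta_0)$, and the extension to sieves in Theorem 11, are false as stated, because $\overline g$ need not be continuous. See Example 2 in the Appendix. Thus a step such as Lemma 3 cannot be omitted.

## 8 CONCLUDING REMARKS

Consistency of the SNP-ICMPH estimator rests on three facts: the coefficient cube is compact, the model is identified, and the sieve approaches the true expected log-likelihood. The last fact follows from (1). Its proof uses nothing about the Legendre polynomials except that they are orthonormal and include the constant function. Convergence rates, and the moment penalty under the bounds (2), are not settled here.

## APPENDIX: Proofs

**Proof of Lemma 1 for the moment penalty.** This is the usual Baire category argument for uniform boundedness. Let $w=1+\phi_2$, an integrable function that dominates $|\phi_1|$ and $\phi_2$, and put

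$$R_K(\delta)=\int_{\{w>K\}}w\,f_\delta^2\,du,\quad K=1,2,\dots$$

Each $R_K$ is lower semicontinuous by Fatou's lemma, and $R_K(\delta)\downarrow0$ by Assumption 5(b). Given $\eta>0$, the closed sets $\{R_K\le\eta\}$ cover $\Delta$, so one of them has an interior point $\delta^*$. For some $n$, this set contains every $\delta$ whose first $n$ coordinates agree with those of $\delta^*$.

An arbitrary $f_\delta$ differs from the function of such a point by a polynomial bounded by $C=2\sum_{k\le n}\xi_k\sup|\rho_k|$. Hence for all large $K$,

$$\sup_\Delta R_K\le2\eta+2C^2\int_{\{w>K\}}w\,du\le3\eta .$$

Thus $R_K\to0$ uniformly. Consequently $\delta\mapsto\int\phi_p\,dH_\delta$ is the uniform limit of the continuous functions $\delta\mapsto\int_{\{w\le K\}}\phi_p\,dH_\delta$, and $\Pi(H_\delta)$ is continuous in $\delta$. Since $\mathcal H$ is the continuous image of the compact space $\Delta$, $\Pi$ is continuous on $\mathcal H$. Q.E.D.

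**Proof of Theorem 2.** Take any $H\in\mathcal H$ and define $g$ and $g_n$ for it as in Lemma 3. Since $|\rho_k|\le\sqrt{2k+1}$, the Cauchy–Schwarz inequality gives $|g_n|\le n+1$. So for any interval $I$ with $0<|I|<1$, and with $n=\lceil|I|^{-1/3}\rceil+1$,

$$H(I)\le2(n+1)^2|I|+2\|g-g_n\|^2\le32|I|^{1/3}+2\sum_{k>n}\xi_k^2 .$$

The last sum is at most $c^2/\ln n$ in case (a), and at most $c^2/n$ in case (b). In both cases $H(I)\ln(1/|I|)$ is bounded by a constant $C$. Summing over the $M+1$ values of $J$ gives $-E\ln|I_0|\le(M+1)C$, which is Assumption 5(a).

The quantile penalty is always finite. In case (b) we have $H(I)\le(32+2c^2)|I|^{1/3}$. Then both tails of $F(z)=1-H(\exp(-e^z))$ decay at least exponentially, so the moment penalty is finite too. Q.E.D.

**Proof of Theorem 3.** (a) Let $f$ be Lipschitz on $[0,1]$, with Legendre coefficients $\gamma_k$. Legendre's equation $(u(1-u)\rho_k')'=-k(k+1)\rho_k$ and integration by parts give

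$$k(k+1)\gamma_k=\int u(1-u)f'\rho_k',\qquad\int u(1-u)(\rho_k')^2=k(k+1).$$

By the Cauchy–Schwarz inequality,

$$|\gamma_k|\le\frac1k\left(\int_0^1u(1-u)f'(u)^2du\right)^{1/2},\quad k\ge1. \tag{5}$$

For $0<\eta<1/4$, let $f$ be 0 on $[0,\eta]$, 1 on $[2\eta,1]$, and linear in between. Then $\gamma_0\ge1/2$. For $k\ge1$ we have $|\gamma_k|\le\|f-1\|\le\sqrt{2\eta}$, and $|\gamma_k|\le2/k$ by (5). Since $k\xi_k\to\infty$, the sequence $\delta_k=\gamma_k/\gamma_0$ lies in $\Delta$ when $\eta$ is small.

The polynomials are dense in $L^2(0,1)$, so $f=\gamma_0f_\delta$ and $H_\delta(\eta)=0$. By Assumption 2, the event that $J=M+1$ and $I_0\subset[0,\eta]$ has positive probability. On this event $\ln H_\delta(I_0)=-\infty$.

(b) For $n\ge2$, let $\delta_k=\xi_k$ if $k\le n$ and $\delta_k=0$ otherwise. Since $\max|\rho_k|=\rho_k(1)=\sqrt{2k+1}$, we have $\max|f_\delta|=f_\delta(1)\ge cn/(1+\ln n)$. Markov's inequality for polynomials of degree $n$ on $[0,1]$ states that $\max|f'|\le2n^2\max|f|$. Hence $f_\delta\ge f_\delta(1)/2$ on $[1-1/(4n^2),1)$, where also $w>4(\ln n)^2$. For $K\le4(\ln n)^2$ it follows that

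$$R_K(\delta)\ge\frac{c^2(\ln n)^2}{4(1+\ln n)^2}.$$

So $R_K$ does not tend to zero uniformly. By the proof of Lemma 1, Assumption 5(b) fails. Q.E.D.

**Example 1.** Take $M=1$, $\Lambda_1(\alpha_0)=1$, $H_0(u)=u$, the bounds (2) and the quantile penalty. Choose a closed interval $Q\subset(0,1)$ that contains neither $u_1$ nor $u_2$. Choose a Lipschitz $f\ge0$ with $\|f\|=1$ that equals 1 outside $Q$ and vanishes on a subinterval of $Q$. The distribution $H$ with density $f^2$ has $\Pi(H)=0$, and by (5) it belongs to $\mathcal H$ if $c$ is large.

Define $F$ and $F_0$ as in Section 4. Let $W$ be standard normal, and put $Z=F_0^{-1}(F(W))$, $X=(Z,W)'$ and $\beta_0=(1,0)'$. Then $Z$ has support $\mathbb R$. The flat piece of $F$ creates an atom of $Z$ on which $W$ is not constant, so $\Sigma_0$ has rank 1. Yet $F(W)=F_0(Z)$, so $(\alpha_0,(0,1)',H)$ is observationally equivalent to $\theta_0$.

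**Example 2.** Let $P[Y=m]=2^{-m}$ for $m=1,2,\dots$, and let $\Theta=\{0,1,1/2,1/3,\dots\}$. For $y$ in the open set $\cup_m(m-\frac12,m+\frac12)$, define

$$g(y,0)=0,\qquad g(y,1/m)=1/m-2^{m+1}\mathbf 1\{|y-m|<1/2\}.$$

This $g$ is continuous and at most 1, with $\overline g(0)=0$ and $\overline g(1/m)=1/m-2$. Thus the hypotheses of Theorem 10 of B08 hold, with $\theta_0=0$.

The sample criterion is positive at $1/m$ whenever $m$ has not been observed. Hence $\widehat\theta\ne0$ and $\overline g(\widehat\theta)\le-1$ in every sample.

Next take the sieve $\{1,1/2,\dots,1/n_N\}$, where $n_N\to\infty$ and $2^{n_N}/N\to0$. It contains the points $1/n_N\to\theta_0$, as Theorem 11 of B08 requires. Since $g(Y,1/m)$ has variance at most $2^{m+2}$, Chebyshev's inequality shows that the sample criterion converges in probability to $\overline g$, uniformly on the sieve. The sieve estimator therefore equals 1 with probability tending to one.
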